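\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\title[The multiplicative Schwarz method for optimal control]{Convergence and divergence of the multiplicative Schwarz method for finite element approximations of unconstrained elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt} We study the undamped multiplicative Schwarz method, with an optimal control problem on each subdomain, for finite element discretizations of unconstrained elliptic optimal control problems in two and three dimensions. With three subdomains the method can diverge, although its counterpart for the state equation converges. We prove that it converges for every regularization parameter $\alpha>0$ and any number of subdomains as soon as the overlap $\delta$ exceeds a fixed multiple of the mesh size. No discrete maximum principle is needed. We assume Lipschitz diffusion coefficients, Lagrange elements of fixed degree on shape regular meshes, and uniformly Lipschitz subdomains of size $H$, with overlaps of width comparable to $\delta$, which are swept in a bounded number of colors. We determine the sum of the squared errors of all iterates up to constant factors. The convergence factor is at most $1-c\vartheta$, where $\vartheta$ has the orders $\delta H$, $\delta H^3/\alpha$, $\delta\alpha^{-1/4}$ and $1$ as $\alpha$ decreases through $H^2$, $H^4$ and $\delta^4$. On convex domains with $\delta$ comparable to $H$, a coarse solve followed by a fixed, sufficiently large number of sweeps contracts uniformly in all parameters.

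{\bf Keywords:}\hspace*{10pt} Multiplicative Schwarz method, Elliptic optimal control problems, Saddle point problems, Finite element methods, Small overlap, Convergence rate.

\section{Introduction}
Let $\Omega\subset\R^d$ $(d=2,3)$ be a bounded Lipschitz polyhedron, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. This paper is concerned with the problem
\begin{equation}\label{OCP}
\min_{u\in L^2(\Omega)}\ J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
\mathcal Ly:=-\dv(A\nabla y)+c_0y=f+u\ \ \mbox{in }\Omega,\qquad y=0\ \ \mbox{on }\partial\Omega .
\end{equation}
The matrix $A$ is symmetric, bounded, uniformly positive definite and Lipschitz continuous on $\R^d$, and $0\le c_0\in L^\infty(\Omega)$. The optimal control is $u=-\alpha^{-1}p$, where the state and the adjoint state $y,p\in H^1_0(\Omega)$ solve the saddle point problem
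\begin{equation}\label{KKT}
\mathcal Ly=f-\alpha^{-1}p,\qquad \mathcal Lp=y-y_d .
\end{equation}

Many fast solvers have been developed for \eqref{KKT}, among them block preconditioners \cite{SZ} and multigrid methods \cite{BKK}. Domain decomposition can be applied at the optimization level, so that every subproblem is again a control problem. Non-overlapping methods of this kind are studied in \cite{AKR,Ben,GKM,HN}, and decompositions in time for parabolic problems in \cite{LV}.

The basic overlapping method is the Schwarz alternating method, which is called the multiplicative Schwarz method when there are many subdomains. For the equation \eqref{state} it has two convergence proofs. One views it as a product of orthogonal projections \cite{L1,BPWX}; it covers finite elements, coarse spaces and small overlap \cite{DW,TW}. The other uses the maximum principle \cite{L2}. For the system \eqref{KKT} the projections are not orthogonal. The perturbation theory of Cai and Widlund \cite{CW} needs a coarse space and a subdomain size below a threshold that depends on the lower order terms, here on $\alpha$. The estimates of Graham, Spence and Vainikko \cite{GSV} for equations with a complex shift concern additive preconditioners within GMRES.

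The closest earlier work is that of Gong, Kwok and Tan \cite{GKT}. They observed that the function $e_y^2+\alpha^{-1}e_p^2$, formed from the errors of the state and the adjoint state, is a subsolution after each local solve. They deduced that, for two subdomains, convergence for the state equation implies convergence for the control problem, uniformly in $\alpha$, both for the continuous problem and for finite differences. They left open the finite element case and the analysis of multiplicative and two-level methods. Their argument does not apply to general finite elements, because the discrete maximum principle fails on general meshes \cite{DDS} and for higher degrees \cite{HM}.

We show that their implication is false for finite elements and three subdomains (Theorem \ref{Th:div}). Our main result (Theorem \ref{Th:main}) is that a fixed number of mesh layers in the overlap restores convergence, for the regular colored decompositions of Definition \ref{Def:dec}. This number does not depend on $\alpha$, on the mesh size $h$, on the subdomain size $H$ or on the number of subdomains. In particular the overlap $\delta$ may be arbitrarily small compared with $H$. The convergence factor is at most $1-c\vartheta$, and for $H\le1$ the order of $\vartheta$ is as follows:
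\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\alpha\ge H^2& H^4\le\alpha\le H^2&\delta^4\le\alpha\le H^4&\alpha\le\delta^4\\ \hline
\delta H&\delta H^3/\alpha&\delta\alpha^{-1/4}&1
\end{array}
\]
The first entry is the classical rate for the state equation. The others quantify the acceleration for small $\alpha$, which was observed numerically in \cite{GKT} and explained there in one dimension. When $H$ is small compared with $\Omega$, the worst accumulated error has exactly the order $1/\vartheta$ (Corollary \ref{Cor:sharp}). For convex domains and generous overlap we also obtain a uniformly convergent two-level method (Corollary \ref{Cor:two}).

The proof keeps the merit function of \cite{GKT} but does not take its maximum. We integrate it against a nonnegative partition of unity for which all interface terms of a sweep telescope. A discrete corrector then makes the finite element consistency error small compared with the dissipation. The only deep result that we need is the following. It is due to Jerison and Kenig \cite{JK} for the Laplacian, and it holds for variable coefficients by \cite{Shen}.

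\begin{Theorem}\label{Th:JK}
Let $\omega\subset\R^d$ $(d=2,3)$ be a bounded Lipschitz domain. There are $q\in(3,4)$ and $C$, depending only on the Lipschitz character of $\omega$ and on the ellipticity and Lipschitz constants of $A$, with the following property. If $F\in L^q(\omega)^d$ and $w\in H^1_0(\omega)$ solves $-\dv(A\nabla w)=\dv F$, then $\|\nabla w\|_{L^q(\omega)}\le C\|F\|_{L^q(\omega)}$.
\end{Theorem}

Section \ref{S2} describes the method. Section \ref{S3} constructs the partition of unity. Section \ref{S4} contains the convergence analysis, and Section \ref{S5} the divergent example.

We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$ and omit $\omega$ when it is the whole domain of the function. Functions in $H^1_0(\Omega)$ are extended by zero. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\Omega$, $\mathcal L$, the polynomial degree, the shape regularity of the mesh and the numbers $\Lambda,K$ of Definition \ref{Def:dec}.

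\section{The multiplicative Schwarz method for elliptic optimal control problems}\label{S2}

\subsection{The discrete problem}
Let $W_h$ be the space of continuous Lagrange elements of a fixed degree on a shape regular simplicial mesh of $\Omega$. An element $T$ has diameter $h_T\le h$; the mesh need not be quasi-uniform. Let $I_h$ be the nodal interpolation and $V_h=W_h\cap H^1_0(\Omega)$. Put
\[
b(v,w)=\int A\nabla v\cdot\nabla\bar w,\qquad a(v,w)=b(v,w)+(c_0v,w).
\]
The discrete optimality system is to find $y_h,p_h\in V_h$ such that
\begin{equation}\label{dKKT}
a(y_h,v)=(f-\alpha^{-1}p_h,v),\qquad a(p_h,v)=(y_h-y_d,v)
\end{equation}
for all $v\in V_h$.

\subsection{The decomposition and the algorithm}
It is convenient to let the subdomains extend beyond $\Omega$. They need not be aligned with the mesh.

\begin{Definition}\label{Def:dec}
Let $\Lambda\ge1$, $K\in\mathbb N$ and $0<\delta\le H\le\Lambda$. A finite family of domains $\Omega_m\subset\R^d$ is a regular decomposition if the following conditions hold.
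\begin{enumerate}
\item[(D1)] Each $\Omega_m$ has diameter at most $H$. For $x\in\partial\Omega_m$, the set $\Omega_m\cap B(x,H/\Lambda)$ is, in suitable Cartesian coordinates, the part of the ball above the graph of a $\Lambda$-Lipschitz function.
\item[(D2)] Every ball $B(x,\delta)$ with $x\in\overline\Omega$ is contained in some $\Omega_m$.
\item[(D3)] If $x\in\Omega_m\cap\Omega_{m'}$ and $m\ne m'$, then $\dist(x,\partial\Omega_m)\le\Lambda\delta$.
\item[(D4)] The subdomains have colors $1,\dots,K$, and subdomains of the same color have disjoint closures.
\end{enumerate}
\end{Definition}

The standard example consists of the $\delta$-neighborhoods of the cells of a shape regular, quasi-uniform coarse mesh, with $\delta$ at most the cell size. Then $\Lambda$ and $K$ are independent of $\delta$ and $H$.

Let $G_j$ be the union of the subdomains of color $j$, and let $V_j$ consist of the functions in $V_h$ that are supported in $\overline{G_j}$.

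\begin{Algorithm}\label{Alg}
{\bf (The Multiplicative Schwarz Method)}\\
1. Choose $y,p\in V_h$.\\
2. For $j=1,\dots,K$, find $\hat y,\hat p\in V_j$ such that $(y+\hat y,p+\hat p)$ satisfies \eqref{dKKT} for all $v\in V_j$, and replace $(y,p)$ by this pair.\\
3. Repeat step 2, which we call a sweep.
\end{Algorithm}

\begin{Remark}
The problem for color $j$ splits into independent problems on the subdomains of that color. It is the optimality system for minimizing $J(y+\hat y,u)-a(\hat y,p)+(u,p)$ over $(\hat y,u)\in V_j\times L^2(\Omega)$, subject to $a(y+\hat y,v)=(f+u,v)$ for $v\in V_j$. This is the Galerkin form of the Dirichlet-Dirichlet optimal control problem of \cite{GKT}.
\end{Remark}

\subsection{Some elementary estimates}
Let $\Gamma=\bigcup_m\partial\Omega_m$ and
\[
S_t=\{x\in\R^d:\dist(x,\Gamma)<t\},\qquad S^0=S_{(\Lambda+1)\delta},\qquad S=S_{(\Lambda+3)\delta}.
\]
Each subdomain contains a ball of radius $cH$, so a ball of radius $H$ meets at most $C$ subdomains. Integration along the vertical lines of the charts in (D1) gives, as in \cite{DW},
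\begin{equation}\label{strip}
\|v\|_{S_t}^2\le Ct\,\big(H^{-1}\|v\|^2+\|v\|\|\nabla v\|\big),\qquad v\in H^1(\R^d),\ t>0.
\end{equation}
It also gives $|S_t\cap B(x,\delta)|\le Ct\delta^{d-1}$.

By (D3), every point of $S\cap\Omega_m$ is within distance $C\delta$ of $\partial\Omega_m$. Let $v\in H^1(\R^d)$ be supported in $\overline{G_j}$. The Friedrichs inequality, applied to the part of $v$ in each subdomain, yields
\begin{equation}\label{Fr}
\begin{gathered}
\|v\|_{B(x,\delta)}\le C\delta\|\nabla v\|_{B(x,C\delta)}\quad(x\in S),\\
\|v\|_S\le C\delta\|\nabla v\|,\qquad \|v\|\le CH\|\nabla v\|.
\end{gathered}
\end{equation}

Let $\widehat\Omega$ be the $\delta/2$-neighborhood of $\Omega$. By (D2), the functions
\[
\min\{1,(\dist(x,\R^d\setminus G_j)/\delta-1/4)_+\}
\]
have sum at least $1/4$ on $\widehat\Omega$. Dividing by the sum, we get a partition of unity $\chi_1,\dots,\chi_K$ on $\widehat\Omega$ with $|\nabla\chi_j|\le C/\delta$. If $h\le\delta/4$, then $I_h(\chi_jv)\in V_j$ for $v\in V_h$, and so $V_h=V_1+\dots+V_K$.

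We use two superapproximation estimates (cf.\ \cite{NS}). If $v\in W_h$ and $\omega$ is continuous, then
\begin{equation}\label{SA1}
\|I_h(\omega v)-\omega v\|_T+h_T\|\nabla I_h(\omega v)-\omega\nabla v\|_T\le C\osc_T(\omega)\|v\|_T,
\end{equation}
and the same holds in every $L^s$ norm. If also $\omega\in W_h$, then
\begin{equation}\label{SA2}
\|I_h(\omega v)-\omega v\|_T+h_T\|\nabla(I_h(\omega v)-\omega v)\|_T\le Ch_T\osc_T(\omega)\|\nabla v\|_T.
\end{equation}
Both follow from inverse inequalities after subtracting a constant from $\omega$ and, in \eqref{SA2}, also from $v$.

Finally, for functions extended by zero to $\R^d$ we set
\[
[g]_s=\sup_x\Big(\delta^{-d}\int_{B(x,\delta)}|g|^s\Big)^{1/s},\qquad v^\sharp(x)=\delta^{-d/2}\|v\|_{B(x,2\delta)}.
\]
If $g$ vanishes outside $S^0$, then
\begin{equation}\label{mult}
\|gv\|\le C[g]_3\big(\|v\|_S+\delta\|\nabla v\|\big),\qquad \|gv^\sharp\|\le C[g]_2\|v\|_S
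\end{equation}
for $v\in H^1(\R^d)$ and $v\in L^2(\R^d)$, respectively. The first inequality comes from the embedding $H^1\subset L^6$ on balls of radius $\delta$, and the second from Fubini's theorem.

\section{Auxiliary problems in the continuous case}\label{S3}
In this section all functions are real and integrals are taken over $\widehat\Omega$. Let $0<\nu\le\delta^{-2}$; no constant will depend on $\nu$. Put
\[
b_\nu(v,w)=b(v,w)+\nu(v,w),\qquad X_j=\{v\in H^1(\widehat\Omega):v=0\mbox{ a.e. outside }G_j\}.
\]
The following observation is the starting point of the analysis.

\begin{Lemma}\label{Lem:Psi}
There are $\Psi_j\in X_j$ with $\Psi_j\ge0$ and $\sum_j\Psi_j=1$, and a linear functional $\pi$ on $H^1(\widehat\Omega)$, such that
\begin{equation}\label{tele}
\sum_{j=1}^Kb_\nu\big(\eta_j,\Psi_j-K^{-1}\big)=\pi(\eta_K-\eta_0)
\end{equation}
for all $\eta_0,\dots,\eta_K\in H^1(\widehat\Omega)$ with $\eta_j-\eta_{j-1}\in X_j$.
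\end{Lemma}

\begin{proof}
Let $Q_j$ be the $b_\nu$-orthogonal projection onto $X_j^\perp$. Consider the closed convex cone of supersolutions
\[
\mathcal C=\{w\in H^1(\widehat\Omega):\ b_\nu(w,v)\ge0\ \mbox{ for all }v\ge0\},
\]
which contains the nonnegative constants. We claim that $w\in\mathcal C$ implies $Q_jw\in\mathcal C$ and $Q_jw\le w$. Let $w'$ minimize $b_\nu(w',w')$ subject to $w'\ge w$ a.e.\ outside $G_j$. Then $w'\in\mathcal C\cap X_j^\perp$. Since $\min\{w',w\}$ is admissible,
\[
b_\nu(w',(w'-w)_+)\le0\le b_\nu(w,(w'-w)_+).
\]
Hence $w'\le w$. It follows that $w-w'\in X_j$, so $w'=Q_jw$ and the claim holds.

The functions $\chi_j$ show that $\sum_jX_j=H^1(\widehat\Omega)$. Therefore $\|Q_1\cdots Q_K\|<1$ by the classical theorem on products of orthogonal projections \cite{L1,BPWX}. Consequently the cyclic system
\[
w_j=Q_j(w_{j+1}+K^{-1}),\qquad j\in\mathbb Z/K\mathbb Z,
\]
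has a unique solution, obtained by iteration from zero. By the claim, $w_j\in\mathcal C$ and
\[
\Psi_j:=w_{j+1}+K^{-1}-w_j\ge0 .
\]
Clearly $\Psi_j\in X_j$ and $\sum_j\Psi_j=1$. Summation by parts turns the left side of \eqref{tele} into
\[
b_\nu(\eta_K-\eta_0,w_1)-\sum_jb_\nu(\eta_j-\eta_{j-1},w_j).
\]
The last sum vanishes because $w_j\in X_j^\perp$, and we take $\pi=b_\nu(\cdot,w_1)$.
\end{proof}

\begin{Remark}
The construction is suggested by the stochastic interpretation of the Schwarz method \cite{L2}. One may think of $\Psi_j$ as the stationary density of color $j$ for a diffusion that changes color when it leaves its current subdomain and chooses a random color at rate $\nu$. We make no use of this interpretation.
\end{Remark}

By (D3), a point at distance more than $\Lambda\delta$ from $\Gamma$ lies in only one subdomain. Thus
\begin{equation}\label{flat}
\Psi_j=1_{G_j}\quad\mbox{where }\dist(\cdot,\Gamma)>\Lambda\delta .
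\end{equation}

\begin{Lemma}\label{Lem:reg}
Let $\Omega'$ be the $\delta/4$-neighborhood of $\Omega$. There is $q\in(3,4)$, depending only on $\Lambda$ and $A$, such that
\begin{equation}\label{reg}
[1_{\Omega'}\nabla\Psi_j]_q\le \frac C\delta,\qquad [1_{\Omega\setminus S_r}\nabla^2\Psi_j]_2\le\frac C{r\delta}\quad(0<r\le\delta/4).
\end{equation}
In particular, for $x\in\overline\Omega$ and $|x-x'|\le\delta/8$,
\begin{equation}\label{Hol}
|\Psi_j(x)-\Psi_j(x')|\le C(|x-x'|/\delta)^{1-d/q}.
\end{equation}
\end{Lemma}

\begin{proof}
After scaling by $H$, Theorem \ref{Th:JK} holds on all $\Omega_m$ with the same $q$ and $C$. We first localize it. Let $B$ be a ball with radius between $c\delta$ and $\delta$. Suppose that $w\in H^1(B)$ vanishes outside $\Omega_m$, that $|w|\le1$, and that
\[
-\dv(A\nabla w)=\dv F+g\ \mbox{ in }B\cap\Omega_m,\qquad \|F\|_{L^q(B)}\le C\delta^{d/q-1},\quad|g|\le\delta^{-2}.
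\]
Take a cutoff $\phi$ that equals $1$ on $\frac12B$ and is supported in $\frac34B$. Then $\phi w\in H^1_0(\Omega_m)$ and
\[
-\dv(A\nabla(\phi w))=\dv(\phi F-wA\nabla\phi)+g_1,\qquad g_1=\phi g-(F+A\nabla w)\cdot\nabla\phi .
\]
Caccioppoli's inequality gives $\|g_1\|\le C\delta^{d/2-2}$. The gradient $F_1$ of the Newtonian potential of $g_1$ satisfies $\dv F_1=g_1$ and, since $2<q<6$, $\|F_1\|_{L^q(\R^d)}\le C\delta^{d/q-1}$. Theorem \ref{Th:JK} now gives
\begin{equation}\label{loc}
\|\nabla w\|_{L^q(\frac12B)}\le C\delta^{d/q-1}.
\end{equation}

Let $x\in\Omega'$. By (D2), the ball $B=B(x,\delta/4)\subset\widehat\Omega$ lies in some $G_l$. Put $U_j=w_j-w_l$. Then $U_l=0$ and $U_j=U_{j+1}+K^{-1}-\Psi_j$, so $|U_j|\le1$. Both $w_j$ and $w_l$ solve $-\dv(A\nabla w)+\nu w=0$ in $B\cap G_j$. Hence
\[
-\dv(A\nabla\Psi_j)=-\dv(A\nabla U_{j+1})+\nu U_j\quad\mbox{in }B\cap G_j .
\]
For $j=l-1,l-2,\dots,l-K+1$ in turn, apply \eqref{loc} to $\Psi_j1_{\Omega_m}$ for the boundedly many subdomains of color $j$ that meet $B$, and halve the ball. Each step bounds $\nabla\Psi_j$, and hence $\nabla U_j$, in $L^q$. Since $\Psi_l=1-\sum_{j\ne l}\Psi_j$, all the gradients are bounded on $B(x,2^{-K-1}\delta)$. A covering argument gives the first estimate in \eqref{reg}, and Morrey's inequality gives \eqref{Hol}.

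If $x\in\Omega\setminus S_r$, then $B(x,r)$ lies either inside or outside each $G_j$. On this ball each $w_j$ is therefore a solution of the homogeneous equation plus a constant in $[0,1]$. It follows that $|\dv(A\nabla\Psi_j)|\le C\nu$ there. The interior $H^2$ estimate \cite[Theorem 8.8]{GT} gives
\[
\|\nabla^2\Psi_j\|_{B(x,r/2)}\le C\big(r^{-1}\|\nabla\Psi_j\|_{B(x,r)}+\nu r^{d/2}\big),
\]
and the second estimate in \eqref{reg} follows by covering.
\end{proof}

\section{Convergence analysis of the algorithm in the finite element case}\label{S4}

\subsection{The error equations}
Put
\[
\kappa=\alpha^{-1/2},\qquad L=\min\{H,\kappa^{-1/2}\},\qquad \mu=\kappa L=\min\{\alpha^{-1/2}H,\alpha^{-1/4}\}.
\]
Then $\mu L\le1$ and $\mu^2\le\kappa$. We use the familiar complex form of the optimality system (cf.\ \cite{Ben}), and from now on the finite element spaces are complex. For an iterate $(y,p)$ let
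\[
e=(y_h-y)-i\kappa(p_h-p).
\]
Thus $|e|^2$ is the merit function of \cite{GKT}. Let $a_\kappa(v,w)=a(v,w)+i\kappa(v,w)$. The errors $e_0,\dots,e_K$ during one sweep satisfy
\begin{equation}\label{err}
d_j:=e_j-e_{j-1}\in V_j,\qquad a_\kappa(e_j,v)=0\quad\mbox{for all }v\in V_j .
\end{equation}
We use the three norms
\begin{gather*}
\|v\|_\kappa^2=a(v,v)+\kappa\|v\|^2,\qquad \|v\|_\mu^2=\|\nabla v\|^2+\mu^2\|v\|^2,\\
\|v\|_*^2=\|v\|_\mu^2+\delta^{-2}\|v\|_S^2 .
\end{gather*}
We have $|a_\kappa(v,w)|\le\|v\|_\kappa\|w\|_\kappa$ and $\|v\|_\kappa^2\le\sqrt2\,|a_\kappa(v,v)|$. So the Galerkin projection $P_j$ onto $V_j$ for the form $a_\kappa$ is well defined, and $\|I-P_j\|_\kappa\le\sqrt2$. One sweep maps $e_0$ to
\[
e_K=Ee_0,\qquad E=(I-P_K)\cdots(I-P_1).
\]
We write $N=\|e_0\|_\mu^2$.

\begin{Lemma}\label{Lem:stab}
We have $\|d_j\|_\kappa+\|e_j\|_\mu\le CN^{1/2}$, $\|d_j\|\le CLN^{1/2}$ and
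\begin{equation}\label{energy}
\sum_{j=1}^Ka(d_j,d_j)\le a(e_0,e_0)-a(e_K,e_K)+C\mu N^{1/2}\sum_{j=1}^K\|e_j\| .
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{Fr}, $\|d_j\|\le CL\|d_j\|_\kappa$. Hence
\[
\|d_j\|_\kappa^2\le\sqrt2\,|a_\kappa(e_{j-1},d_j)|\le C\|e_{j-1}\|_\mu\|d_j\|_\kappa .
\]
As $\|d_j\|_\mu\le C\|d_j\|_\kappa$, the first two bounds follow by induction on $j$. For \eqref{energy}, sum the identities $a(e_{j-1},e_{j-1})=a(e_j,e_j)+a(d_j,d_j)-2\re a(e_j,d_j)$, and use $|a(e_j,d_j)|\le\kappa\|e_j\|\|d_j\|$, which follows from \eqref{err}.
\end{proof}

Very small values of $\alpha$ can be treated directly.

\begin{Lemma}\label{Lem:small}
If $h\le\delta/4$, then $\|E\|_\kappa\le C(\kappa^{-1/2}+h)/\delta$.
\end{Lemma}

\begin{proof}
Let $\ve_1=(\kappa^{-1/2}+h)/\delta$ and $T_lv=I_h(\chi_lv)$. Then $\sum_lT_l=I$, $T_lV_h\subset V_l$ and $T_lV_j\subset V_j$. By \eqref{SA1},
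\[
|a_\kappa(T_lv,w)-a_\kappa(v,T_lw)|\le C\ve_1\|v\|_\kappa\|w\|_\kappa .
\]
Take $v$ in the range of $I-P_j$ and $w\in V_j$, so that the second term vanishes. This shows that $P_jT_l-T_lP_j=P_jT_l(I-P_j)$ has norm at most $C\ve_1$. In the product $ET_l$ we can therefore move $T_l$ to the left, with total error $C\ve_1$, until it meets $I-P_l$. Since $(I-P_l)T_l=0$, we get $\|ET_l\|_\kappa\le C\ve_1$. Now sum over $l$.
\end{proof}

Fix a constant $\Theta\ge1$ such that $\|E\|_\kappa\le1/2$ when $\kappa\delta^2\ge\Theta$ and $h/\delta$ is small. In the next two subsections we assume that $h/\delta$ is below a small constant, that $\kappa\delta^2\le\Theta$, and that the functions $\Psi_j$ are those of Section \ref{S3} with
\[
\nu=\tau\mu^2,\qquad 0<\tau\le1/\Theta .
\]
Then $\nu\le\delta^{-2}$ and
\begin{equation}\label{kd}
\kappa\delta\le C\mu .
\end{equation}
No constant depends on $\tau$ until we fix it in Lemma \ref{Lem:Lyap}.

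\subsection{Discrete weights}
All functions in this subsection are real and are considered on $\Omega$.

\begin{Lemma}\label{Lem:psi}
There is a constant $\sigma\in(0,1-d/q]$ such that, with $\ve=(h/\delta)^\sigma$, the following holds. There are $\psi_j\in W_h$, supported in $\overline{G_j}$, with $\sum_j\psi_j=1$, such that $\xi_j=\Psi_j-\psi_j$ vanishes outside $S^0$ and
\begin{equation}\label{xi}
\|\xi_j\|_{L^\infty}+\delta[\nabla\xi_j]_3\le C\ve .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\beta_j=\min\{1,(\dist(\cdot,\R^d\setminus G_j)/h-1)_+\}$ and $\tilde\psi_j=I_h(\beta_j\Psi_j)$. This function is supported in $\overline{G_j}$. By \eqref{flat} it equals $\Psi_j$ on every element at distance more than $\Lambda\delta$ from $\Gamma$. By \eqref{Hol},
\[
\|\Psi_j-\tilde\psi_j\|_{L^\infty}\le C(h/\delta)^{1-d/q}.
\]
If $\nabla\beta_j(x)\ne0$, then $\Psi_j$ has a zero within distance $2h$ of $x$. Morrey's inequality then gives $|\Psi_j(x)|^q\le Ch^{q-d}\int_{B(x,3h)}|\nabla\Psi_j|^q$. Hence $[\nabla(\beta_j\Psi_j)]_q\le C/\delta$. Since $q>d$, the operator $I_h$ is stable in $W^{1,q}$ on each element, so $[\nabla\tilde\psi_j]_q\le C/\delta$.

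Put $r=\sqrt{h\delta}$. The elements that meet $S_r$ lie in $S_{2r}$, and there we use H\"older's inequality. On the others $\tilde\psi_j=I_h\Psi_j$, and we use the second bound in \eqref{reg}. The result is
\[
\delta[\nabla(\Psi_j-\tilde\psi_j)]_2\le C\big((r/\delta)^{1/2-1/q}+h/r\big).
\]
Interpolation between $L^2$ and $L^q$ gives \eqref{xi} for $\Psi_j-\tilde\psi_j$, with a suitable $\sigma$. Finally, set
\[
\psi_j=\tilde\psi_j+I_h\Big(\chi_j\Big(1-\sum_l\tilde\psi_l\Big)\Big).
\]
These functions have sum $1$. Since $1-\sum_l\tilde\psi_l=\sum_l(\Psi_l-\tilde\psi_l)$, estimate \eqref{SA1} shows that the other properties are retained.
\end{proof}

The $\psi_j$ satisfy \eqref{tele} only approximately. This is not enough: the defect would be of size $\ve|e||\nabla e|/\delta$, while the dissipation that has to absorb it is $|\nabla e|^2$. We therefore add a corrector. Let
\[
\mathcal B(z,\zeta)=\sum_{j=1}^K\sum_{l\le j}b(z_l,\zeta_j),\qquad \mathcal Z=\Big\{z=(z_j):\ z_j\in V_j\mbox{ real},\ \sum_jz_j=0\Big\}.
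\]
For vectors $g_j\in\R^d$ with sum zero, the symmetry of $A$ gives
\begin{equation}\label{alg}
\sum_j\sum_{l\le j}Ag_l\cdot g_j=\frac12\sum_jAg_j\cdot g_j .
\end{equation}
So $\mathcal B$ is coercive on $\mathcal Z$, and there is a unique $\zeta\in\mathcal Z$ with
\begin{equation}\label{corr}
\mathcal B(z,\zeta)=\mathcal B(z,\xi)\quad\mbox{for all }z\in\mathcal Z .
\end{equation}

\begin{Lemma}\label{Lem:zeta}
Each $\zeta_j$ vanishes outside $S^0$, and $[\zeta_j]_2+\delta[\nabla\zeta_j]_2\le C\ve$.
\end{Lemma}

\begin{proof}
At a point where one $\zeta_j$ is nonzero, a second one is nonzero too. The first assertion thus follows from (D3). Fix $x_0\in\R^d$, let $0<\gamma\le1$ and put $\omega=\exp(-\gamma|x-x_0|/\delta)$. This weight varies by a bounded factor on balls of radius $C\delta$, so \eqref{Fr} gives
\[
\|\omega^{1/2}\zeta_j\|\le C\delta\|\omega^{1/2}\nabla\zeta_j\|.
\]
The family $z_j=I_h(\omega\zeta_j)$ belongs to $\mathcal Z$. By \eqref{SA1} and the last inequality,
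\[
\|\omega^{-1/2}(\nabla z_j-\omega\nabla\zeta_j)\|\le C\gamma\|\omega^{1/2}\nabla\zeta_j\| .
\]
Insert $z$ in \eqref{corr}, use \eqref{alg}, and fix $\gamma$ small enough to absorb this error. We obtain
\[
\sum_j\|\omega^{1/2}\nabla\zeta_j\|^2\le C\sum_j\|\omega^{1/2}\nabla\xi_j\|^2\le C\ve^2\delta^{d-2}.
\]
Since $\omega\ge e^{-1}$ on $B(x_0,\delta)$, the lemma follows.
\end{proof}

Put $\rho_j=\xi_j-\zeta_j$. These functions vanish outside $S^0$, their sum is zero, and $[\nabla\rho_j]_2\le C\ve/\delta$. For a real continuous function $v$ define
\[
\ell(v)=\mathcal B\big((I_h(\chi_jv))_j,\ \rho\big).
\]
This depends only on the nodal values of $v$. By \eqref{corr}, $\mathcal B(\cdot,\rho)$ vanishes on $\mathcal Z$. Therefore
\begin{equation}\label{ell}
\mathcal B(z,\rho)=\ell\Big(\sum_jz_j\Big)\quad\mbox{for all real }z_j\in V_j .
\end{equation}

\subsection{A substitute for the maximum principle}
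Let $M$ be convolution with a standard mollifier supported in $B(0,\delta)$, and let $v\in H^1(\R^d)$. On an element that contains $x$ we have
\begin{equation}\label{moll1}
|Mv|+\delta|\nabla Mv|\le Cv^\sharp(x),\qquad|\nabla Mv|\le C|\nabla v|^\sharp(x).
\end{equation}
Moreover,
\begin{equation}\label{moll2}
\|v-Mv\|+\delta\|\nabla Mv\|\le C\delta\|\nabla v\|,
\end{equation}
and by \eqref{moll1} this remains true on $\Omega$ with $I_hMv$ in place of $Mv$.

For $w\in V_h$ and $g\in W_h$, apply \eqref{SA1} with $\omega=\chi_j\overline{Mw}$, and then \eqref{moll1} and \eqref{mult}. This gives
\begin{equation}\label{ellb}
\big|\ell\big(\re(\overline{Mw}\,g)\big)\big|\le C\ve\delta^{-2}\|w\|_S\big(\|g\|_{S\cap\Omega}+\delta\|\nabla g\|\big).
\end{equation}
For $v\in V_h$ we define
\[
R(v)=\ell\big(\re(\overline{Mv}\,(2v-Mv))\big),\qquad F_1(v)=\pi(|v|^2)-R(v).
\]
Note that $F_1(\lambda v)=|\lambda|^2F_1(v)$ for $\lambda\in\mathbb C$.

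\begin{Lemma}\label{Lem:F}
For $v\in V_h$ we have $c\|v\|_*^2-C\|v\|_\mu^2\le F_1(v)\le C\|v\|_*^2$.
\end{Lemma}

\begin{proof}
Let $Y=\sum_j\|v\nabla\Psi_j\|^2$. Take $\eta_j=|v|^2\sum_{l\le j}\Psi_l$ in \eqref{tele} and use \eqref{alg}:
\[
\pi(|v|^2)=\frac12\sum_j\int|v|^2A\nabla\Psi_j\cdot\nabla\Psi_j+O\big(Y^{1/2}\|\nabla v\|+\nu\|v\|^2\big).
\]
By \eqref{flat}, \eqref{reg} and \eqref{mult}, $Y\le C\|v\|_*^2$. Applying \eqref{Fr} to each $\Psi_jv$ gives $\delta^{-2}\|v\|_S^2\le C(Y+\|\nabla v\|^2)$. So both bounds hold for $\pi(|v|^2)$. By \eqref{ellb} and \eqref{moll2}, $|R(v)|\le C\ve\|v\|_*^2$, and $\ve$ is small.
\end{proof}

The next lemma takes the place of the subsolution property in \cite{GKT}. Define the dissipation
\[
D=\sum_{j=1}^K\int\Psi_j\big(A\nabla e_j\cdot\nabla\bar e_j+c_0|e_j|^2\big).
\]

\begin{Lemma}\label{Lem:key}
For every sweep,
\begin{equation}\label{key}
F_1(e_0)-F_1(e_K)=2D+\nu\sum_{j=1}^K\int(K^{-1}-\Psi_j)|e_j|^2+O(\ve N).
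\end{equation}
\end{Lemma}

\begin{proof}
We write $\approx$ for equality up to $O(\ve N)$. Let $\tilde e=Me_0$. By \eqref{Fr}, \eqref{moll2} and Lemma \ref{Lem:stab},
\begin{equation}\label{close}
\|d_j\|_S+\|e_j-\tilde e\|_S+\delta\|\nabla(e_j-\tilde e)\|\le C\delta N^{1/2}.
\end{equation}

\emph{Step 1: the test function.} We test \eqref{err} with
\[
I_h(\psi_je_j+\zeta_j\tilde e)=\psi_je_j+\zeta_j\tilde e+r_j\in V_j .
\]
By \eqref{Hol} and \eqref{xi}, $\osc_T\psi_j\le C\ve$. By \eqref{mult} and Lemma \ref{Lem:zeta}, $\|\zeta_j|\nabla e_0|^\sharp\|\le C\ve N^{1/2}$. Using \eqref{SA2} for the first product and \eqref{SA1}, \eqref{moll1} for the second, we find
\[
\|r_j\|+h\|\nabla r_j\|\le C\ve hN^{1/2}.
\]
Since $\kappa h\le C\mu$ by \eqref{kd}, we have $a_\kappa(e_j,r_j)\approx0$. Thus
\begin{equation}\label{s1}
\re a_\kappa(e_j,\psi_je_j)+\re a_\kappa(e_j,\zeta_j\tilde e)\approx0 .
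\end{equation}

\emph{Step 2: the two terms of \eqref{s1}.} The coupling $i\kappa$ drops out of the first term:
\[
\re a_\kappa(e_j,\psi_je_j)=\int\psi_j\big(A\nabla e_j\cdot\nabla\bar e_j+c_0|e_j|^2\big)+\re\int\bar e_jA\nabla e_j\cdot\nabla\psi_j .
\]
Insert $\psi_j=\Psi_j-\xi_j$. By \eqref{mult}, \eqref{xi} and \eqref{close}, $\|(e_j-\tilde e)\nabla\xi_j\|\le C\ve N^{1/2}$. Hence
\[
\sum_j\re a_\kappa(e_j,\psi_je_j)\approx D+\frac12\sum_jb(|e_j|^2,\Psi_j)-\sum_j\re\int\bar{\tilde e}A\nabla e_j\cdot\nabla\xi_j .
\]
Since $\zeta_j|\tilde e|^2$ is real, the second term of \eqref{s1} equals
\[
\re\int\bar{\tilde e}A\nabla e_j\cdot\nabla\zeta_j+\re\int\zeta_j\big(A\nabla e_j\cdot\nabla\bar{\tilde e}+c_0e_j\bar{\tilde e}\big)-\kappa\im\int\zeta_j(e_j-\tilde e)\bar{\tilde e}.
\]
By \eqref{mult} and \eqref{moll1}, $\|\zeta_j\nabla\tilde e\|\le C\ve\|\nabla e_0\|$ and $\|\zeta_j\tilde e\|\le C\ve\|e_0\|$. So the middle integral is $O(\ve N)$. By \eqref{close} and \eqref{kd}, the last term is bounded by $C\ve\kappa\delta\|e_0\|N^{1/2}\le C\ve N$. Summing \eqref{s1} over $j$, we get
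\begin{equation}\label{s2}
D+\frac12\sum_jb(|e_j|^2,\Psi_j)\approx X:=\sum_j\re\int\bar{\tilde e}A\nabla e_j\cdot\nabla\rho_j .
\end{equation}

\emph{Step 3: the remainder telescopes.} As $\sum_j\rho_j=0$, we may replace $e_j$ in $X$ by $e_j-e_0=\sum_{l\le j}d_l$. Put $z_l=I_h\re(\bar{\tilde e}d_l)\in V_l$. By \eqref{SA1}, \eqref{moll1}, \eqref{mult} and \eqref{close},
\[
|X-\mathcal B(z,\rho)|\le C\sum_{j,l}\big\||\nabla e_0|^\sharp\nabla\rho_j\big\|\,\|d_l\|_S\le C\ve N .
\]
With $w=e_K-e_0$, identity \eqref{ell} gives $X\approx\ell(\re(\overline{Me_0}\,w))$. On the other hand, expanding the definition of $R$ gives
\[
R(e_K)-R(e_0)=2\ell\big(\re(\overline{Me_0}\,w)\big)+\ell\big(\re(\overline{Mw}\,g)\big),
\]
where $g=I_h(2e_K-Me_0-Me_K)$. By \eqref{close} and \eqref{moll2},
\[
\|w\|_S+\|g\|_{S\cap\Omega}+\delta\|\nabla g\|\le C\delta N^{1/2}.
\]
So \eqref{ellb} shows that $2X\approx R(e_K)-R(e_0)$.

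Finally, $\eta_j=|e_j|^2$ is admissible in \eqref{tele}, and therefore
\[
\sum_jb(|e_j|^2,\Psi_j)=\pi(|e_K|^2)-\pi(|e_0|^2)+\nu\sum_j\int(K^{-1}-\Psi_j)|e_j|^2 .
\]
Substituting the last two relations into \eqref{s2} proves \eqref{key}.
\end{proof}

The integrand in \eqref{key} is negative where $\Psi_j$ is large. There the imaginary part of the error equation lets us control it by the dissipation.

\begin{Lemma}\label{Lem:im}
There is a constant $C_2\ge1$ such that, for all $0<\gamma\le1$,
\[
\mu^2\sum_{j=1}^K\int_{\{\Psi_j>1/(2K)\}}|e_j|^2\le C_2\big((\gamma+\ve)N+\gamma^{-3}D\big).
\]
\end{Lemma}

\begin{proof}
For $r>0$ let
\[
\omega(x)=\min\big\{1,\ r^{-1}\dist\big(x,\{x'\in\overline\Omega:\Psi_j(x')\le1/(4K)\}\big)\big\}.
\]
By \eqref{Hol}, $\Psi_j\ge1/(8K)$ on every element on which $\omega$ is not identically zero. Hence $I_h(\omega e_j)\in V_j$. Test \eqref{err} with this function, take the imaginary part, and use \eqref{SA1}:
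\[
\kappa\int\omega|e_j|^2\le Cr^{-1}D^{1/2}\|e_j\|+C(h/r)(\kappa+1)\|e_j\|^2 .
\]
Multiplication by $\mu L=\kappa L^2\le1$ gives
\begin{equation}\label{im}
\mu^2\int\omega|e_j|^2\le C(L/r)D^{1/2}N^{1/2}+C(h/r)N .
\end{equation}

If $\delta\ge\gamma L$, take $r=c\delta$ with $c$ so small that, by \eqref{Hol}, $\omega=1$ where $\Psi_j>1/(2K)$.

If $\delta<\gamma L$, take $r=\gamma L$. By \eqref{flat}, the points of $\Omega$ where $\Psi_j>0$ and $\omega<1$ lie in $S_{(\Lambda+2)r}$. By \eqref{strip} they contribute at most
\[
C\mu^2\gamma L\big(H^{-1}\|e_j\|^2+\|e_j\|\|\nabla e_j\|\big)\le C\gamma N .
\]

In both cases $L/r\le C/\gamma$ and $h/r\le C\ve$. Young's inequality in \eqref{im} completes the proof.
\end{proof}

\begin{Lemma}\label{Lem:Lyap}
One can fix $\tau$ as a constant so that, if $h/\delta$ is below a sufficiently small constant, there is a Hermitian quadratic form $\mathcal F$ on $V_h$ with
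\begin{equation}\label{Lyap}
|\mathcal F(v)|\le C\|v\|_*^2,\qquad \|v\|_\mu^2\le\mathcal F(v)-\mathcal F(Ev)\qquad(v\in V_h).
\end{equation}
\end{Lemma}

\begin{proof}
Let $Z=\mu^2\sum_{j=1}^K\|e_j\|^2$. Since the $\Psi_j$ form a nonnegative partition of unity,
\[
\|\nabla e_0\|^2\le C\Big(D+\sum_ja(d_j,d_j)\Big).
\]
Also $\mu^2\|e_0\|^2\le Z+\mu^2(\|e_0\|^2-\|e_K\|^2)$. Add these two inequalities, insert \eqref{energy}, and absorb $N/2$ by Young's inequality. We get
\begin{equation}\label{obs}
N\le C_1(D+Z)+F_2(e_0)-F_2(e_K),
\end{equation}
where $C_1\ge1$ and $F_2(v)=Ca(v,v)+2\mu^2\|v\|^2$.

Lemmas \ref{Lem:key} and \ref{Lem:im}, with $\nu=\tau\mu^2$, give
\[
F_1(e_0)-F_1(e_K)\ge2D+\frac\tau{2K}Z-\tau C_2\big(\gamma N+\gamma^{-3}D\big)-C_3\ve N .
\]
Choose $\gamma=1/(8KC_1C_2)$, then $\tau=\min\{1/\Theta,\gamma^3/C_2\}$, and finally require that $C_3\ve\le\tau/(8KC_1)$. Then
\[
F_1(e_0)-F_1(e_K)\ge\frac\tau{2K}(D+Z)-\frac\tau{4KC_1}N .
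\]
By \eqref{obs} and Lemma \ref{Lem:F}, the form $\mathcal F=(4KC_1/\tau)F_1+2F_2$ satisfies \eqref{Lyap}.
\end{proof}

\subsection{The convergence results}
We can now prove the main theorem. Let
\[
\vartheta=\min\big\{1,\ \delta(1+\mu),\ \delta H(1+\mu)^2\big\},\qquad\mu=\min\{\alpha^{-1/2}H,\alpha^{-1/4}\}.
\]

\begin{Theorem}\label{Th:main}
There are positive constants $n_*,c,C$, depending only on $\Omega$, $\mathcal L$, the polynomial degree, the shape regularity, $\Lambda$ and $K$, with the following property. For every regular decomposition with $\delta\ge n_*h$ and every $\alpha>0$, Algorithm \ref{Alg} converges from every initial guess. For every initial error $v\in V_h$,
\begin{equation}\label{sum}
c\|v\|_*^2\le\sum_{n=0}^\infty\|E^nv\|_\mu^2\le C\|v\|_*^2
\end{equation}
and
\begin{equation}\label{rate}
\|E^nv\|_*\le C(1-c\vartheta)^n\|v\|_*,\qquad n=0,1,2,\dots.
\end{equation}
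\end{Theorem}

\begin{proof}
Denote the series in \eqref{sum} by $\Sigma(v)$. If $\kappa\delta^2\ge\Theta$, then $\mu^2=\kappa\ge\delta^{-2}$. The three norms are then uniformly equivalent, and \eqref{sum} follows from $\|E\|_\kappa\le1/2$.

Now let $\kappa$ vary in $[0,\Theta\delta^{-2}]$, with the mesh and the decomposition fixed. The spectral radius of $E$ depends continuously on $\kappa$. At $\kappa=0$ it is less than $1$, since the $P_j$ are then $a$-orthogonal and $\sum_jV_j=V_h$. For $\kappa>0$ it cannot equal $1$: if $Ev=\lambda v$ with $|\lambda|=1$, then $\mathcal F(Ev)=\mathcal F(v)$, and \eqref{Lyap} gives $v=0$. So it is less than $1$ on the whole interval, and $E^nv\to0$.

Summing \eqref{Lyap} along the iteration gives $\Sigma(v)\le\mathcal F(v)\le C\|v\|_*^2$. By Lemma \ref{Lem:stab}, the right side of \eqref{key} is at most $CN$. Summing \eqref{key} therefore gives $F_1(v)\le C\Sigma(v)$. Together with Lemma \ref{Lem:F} and $\|v\|_\mu^2\le\Sigma(v)$, this is the lower bound in \eqref{sum}.

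Finally, $(1+\mu)\|v\|\le C\|v\|_\mu$, so \eqref{strip} yields
\[
\delta^{-2}\|v\|_S^2\le C\Big(\frac1{\delta H(1+\mu)^2}+\frac1{\delta(1+\mu)}\Big)\|v\|_\mu^2 .
\]
Thus $\vartheta\Sigma(v)\le C\|v\|_\mu^2$, and
\[
\Sigma(Ev)=\Sigma(v)-\|v\|_\mu^2\le(1-c\vartheta)\Sigma(v).
\]
Iterating this and using \eqref{sum} proves \eqref{rate}. This last step is a discrete form of Datko's argument \cite{Dat}.
\end{proof}

The lower bound in \eqref{sum} shows that all four regimes of $\vartheta$ are present in the method itself.

\begin{Corollary}\label{Cor:sharp}
There is $R_0>0$, depending only on $\Omega$, such that if the assumptions of Theorem \ref{Th:main} hold and $H\le R_0$, then
\[
\frac c\vartheta\le\sup_{0\ne v\in V_h}\frac{\sum_{n\ge0}\|E^nv\|_\mu^2}{\|v\|_\mu^2}\le\frac C\vartheta .
\]
\end{Corollary}

\begin{proof}
The upper bound was just proved. Choose $R_0$ and $x_0$ with $B(x_0,5R_0)\subset\Omega$, and put $r=R_0/(1+\mu)$. If $r\le\delta$, then $\vartheta\ge c$, and it suffices to note that the supremum is at least $1$.

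Let $r>\delta$. Every point of $\Omega$ is within distance $H$ of $\Gamma$, so there is $x_1\in\Gamma$ with $|x_1-x_0|\le H$. The same fact and (D1) give
\[
|S\cap B(x_1,r)|\ge c\,\delta r^d/\min\{r,H\}.
\]
Let $v$ be the interpolant of a $1/r$-Lipschitz function that equals $1$ on $B(x_1,2r)$ and vanishes outside $B(x_1,3r)$. Then $v=1$ on $B(x_1,r)$ and $\|v\|_\mu^2\le Cr^{d-2}$. By \eqref{sum}, the quotient for this $v$ is at least $c(1+r^2/(\delta\min\{r,H\}))\ge c/\vartheta$.
\end{proof}

We next add a coarse space $V_0\subset V_h$, with Galerkin projection $P_0$ for the form $a_\kappa$. We assume the usual approximation property
\begin{equation}\label{coarse}
\inf_{v_0\in V_0}\big(\|z-v_0\|+H\|\nabla(z-v_0)\|\big)\le\Lambda H^2\|z\|_{H^2(\Omega)}
\end{equation}
for $z\in H^2(\Omega)\cap H^1_0(\Omega)$.

\begin{Corollary}\label{Cor:two}
In addition to the assumptions of Theorem \ref{Th:main}, let $\Omega$ be convex, let $H\le\Lambda\delta$, and assume \eqref{coarse}. There is a constant $n_0$ such that
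\[
\|E^n(I-P_0)\|_\kappa\le\tfrac12\qquad\mbox{for all }n\ge n_0\mbox{ and all }\alpha>0 .
\]
\end{Corollary}

\begin{proof}
Let $t=\kappa H^2$. Here $\Omega\subset S$, and $\|v\|_*^2$ is uniformly equivalent to $\|v\|_\kappa^2+H^{-2}\|v\|^2$. Let $\|w\|_\kappa=1$ and $v=(I-P_0)w$, so that $\|v\|_\kappa\le\sqrt2$.

We claim that $\|v\|\le CH$. This is clear if $t\ge1$. If $t<1$, let $z\in H^1_0(\Omega)$ solve $\mathcal Lz-i\kappa z=v$. Testing with $z$ and taking the imaginary part gives $\kappa\|z\|\le\|v\|$. Hence $\|z\|_{H^2}\le C\|v\|$ by regularity on convex domains \cite{Gri}. By \eqref{coarse}, for a suitable $v_0\in V_0$,
\[
\|v\|^2=a_\kappa(v,z-v_0)\le CH\|v\|,
\]
which proves the claim. So $\|v\|_*\le C$, and by \eqref{rate} also $\|E^nv\|_*\le C$ for all $n$.

Suppose that $t\le1$. Then $\kappa\|E^nv\|^2\le Ct$. In every sweep $N\le C$ and $\|e_j\|\le CH$ by Lemma \ref{Lem:stab}. As $\mu H=t$, inequality \eqref{energy} shows that $a(E^nv,E^nv)$ grows by at most $Ct$ per sweep. By \eqref{sum}, one of any $k$ consecutive values of this quantity is at most $C/k$. Therefore
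\[
\|E^nv\|_\kappa^2\le C(1/k+kt)\qquad(n\ge k\ge1).
\]
Fix $k$, and then $t_0\in(0,1]$, so that the right side is at most $1/4$ for $t\le t_0$.

If $t\ge t_0$, then $\mu H\ge t_0$, so $\vartheta\ge c$. Now \eqref{rate} gives $\|E^nv\|_\kappa\le1/2$ for all $n$ larger than a constant.
\end{proof}

\begin{Remark}
We comment on the scope of these results.
\begin{enumerate}
\item If $H/\delta$ and $\alpha/H^4$ are bounded, then $\vartheta\ge c$. The one-level method is then scalable without a coarse space.
\item The constants depend on the number of colors but not on the number of subdomains. An arbitrary ordering is covered only by giving each subdomain its own color, and then $n_*$ depends on their number.
\item Corollary \ref{Cor:sharp} concerns the accumulated error. We do not claim a matching lower bound for the spectral radius. The proofs give no realistic values of $n_*$ or $n_0$.
\end{enumerate}
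\end{Remark}

\section{A divergent example}\label{S5}
The multiplicative Schwarz method for the discrete state equation converges whenever $\sum_jV_j=V_h$. We show that this is not so for the control problem. In particular, the condition $\delta\ge n_*h$ in Theorem \ref{Th:main} cannot be replaced by $\sum_jV_j=V_h$.

\begin{Theorem}\label{Th:div}
Let $\mathcal L=-\Delta$ and use linear elements. There are a triangulation of a convex polygon, a regular decomposition into three subdomains with $V_1+V_2+V_3=V_h$, and $\alpha>0$, for which $E$ has an eigenvalue of modulus greater than $1$.
\end{Theorem}

\begin{proof}
Let $\Omega$ be the rhombus with vertices $(\pm2,0)$ and $(0,\pm1)$. For small $t>0$ take the interior nodes
\[
x_1=(-1,0),\qquad x_2=(0,t),\qquad x_3=(1,0).
\]
Join them to each other and to $(0,1)$. Join $x_1$ and $x_3$ to $(0,-1)$, and to $(-2,0)$ and $(2,0)$, respectively. This gives eight triangles. Let $\Omega_j$ be the open vertex patch of $x_j$, dilated about $x_j$ by a factor slightly larger than $1$. These three Lipschitz polygons cover $\overline\Omega$. They form a regular decomposition with $K=3$ and suitable $\delta,H,\Lambda$, and $V_j$ is spanned by the nodal basis function of $x_j$. So $E$ is the Gauss--Seidel iteration matrix for the $3\times3$ matrix of $a_\kappa$.

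The triangle $x_1x_2x_3$ contributes $|v_1-2v_2+v_3|^2/(4t)+O(t)|v|^2$ to $a(v,v)$. The other contributions stay bounded as $t\to0$. In this limit the triangle with vertices $x_1,x_3,(0,-1)$ has area $1$, and the remaining six have area $1/2$. Take $\kappa=6s/t$ with $s>0$, and write $z=is$. As $t\to0$, the matrix of $4t\,a_\kappa$ tends to
\[
(k_{jl})=\begin{pmatrix}1&-2&1\\-2&4&-2\\1&-2&1\end{pmatrix}+z\begin{pmatrix}10&1&2\\1&4&1\\2&1&10\end{pmatrix}.
\]
The Gauss--Seidel eigenvalues of the limit matrix are $0$ and the roots of
\[
k_{11}^2k_{22}\lambda^2-\big(2k_{11}k_{12}^2+k_{22}k_{13}^2-k_{12}^2k_{13}\big)\lambda+k_{12}^2k_{13}=0,
\]
that is,
\begin{multline*}
(4+84z+480z^2+400z^3)\lambda^2-(8+88z-39z^2+34z^3)\lambda\\
+(4+4z-7z^2+2z^3)=0 .
\end{multline*}
Substitute $\lambda=1+zw$ and divide by $4z^2$. We obtain a quadratic equation for $w$ whose coefficients differ by $O(z)$ from those of $w^2+20w+128=0$. One root is therefore $w=-10-2\sqrt7\,i+O(s)$, and for it
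\[
|\lambda|=1+2\sqrt7\,s+O(s^2).
\]
Fix $s$ so small that $|\lambda|>1$. By continuity of the eigenvalues, $E$ has an eigenvalue outside the closed unit disk for all sufficiently small $t$, with $\alpha=t^2/(36s^2)$.
\end{proof}

\section{Conclusion}
For finite elements, convergence of the multiplicative Schwarz method for the state equation does not imply convergence for the optimal control problem. For regular colored decompositions and Lipschitz coefficients, a fixed number of mesh layers in the overlap suffices for every $\alpha$, and \eqref{sum} describes the accumulated error up to constant factors. The proof replaces the maximum principle by the telescoping identity \eqref{tele} and its discrete correction.

Several questions remain. The example of Section \ref{S5} uses a very obtuse triangle, and we do not know how small $n_*$ can be on meshes of good quality. Our argument gives no uniform bounds for lexicographic sweeps over many subdomains, or for coefficients that oscillate on the scale of the mesh. It also leaves open whether one sweep suffices for uniform convergence of the two-level method.

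\end{document}
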